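\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Where do two binary neurons carry the least information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of Huang's two theorems on minimising
$I(S:X,Y)$ for binary $X,Y$, with the marginals $P_{S,X}$ and $P_{S,Y}$ fixed
and of full support. For any finite $S$, the theorem on the sign, boundary
position and uniqueness of the minimiser follows from two derivatives. For
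binary $S$, the discriminant theorem becomes a statement about a line crossing
a square, and the volume $\frac23$ becomes twice the mean distance between two
uniform points of $[0,1]$. No algebraic geometry is used, and we do not solve
for the minimiser. We correct a missing exception in the first theorem and two
interchanged endpoints in the second.
\end{abstract}

\tableofcontents

\section{Introduction: two derivatives and a straight line}

Suppose two binary neurons $X$ and $Y$ are recorded one at a time under a
stimulus $S$. We then know $P_{S,X}$ and $P_{S,Y}$, but the information
$I(S:X,Y)$ still depends on how the neurons are coupled. The possible couplings
form a box $\Delta_P$, and the minimum of $I$ over this box defines the BROJA
information decomposition \cite{BRO}. Where in the box is it attained?

For marginals of full support, Huang \cite{Hua} answers with two theorems. The
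first \cite[Thm.~2.10]{Hua} allows any finite $S$ and describes the signs, the
boundary position and the uniqueness of the minimiser. Its proof draws on two
lemmas of Rauh, Sch\"unemann and Jost \cite{RSJ} and on a rank criterion for a
term of another decomposition of information. The second
\cite[Thm.~2.17]{Hua} takes $S$ binary and gives the \textit{discriminant}
between interior and boundary minima. Its proof passes through B\'ezout's
theorem, a pencil of quadrics and a Gr\"obner basis, and then follows two
algebraic branches as a parameter runs from $0$ to $\infty$. Huang notes that
one could instead take the closed forms for the minimiser in
\cite[Sec.~5]{RSJ} and test when they lie in the box.

In Section~\ref{sec:location} we prove the first theorem from two observations.
The first order condition holds on the whole closed box once correlations may
be infinite, and the second derivative is a sum of squares which is positive
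unless neither neuron depends on $S$. In Section~\ref{sec:disc} we prove the
second. Here we parametrise the channel from one neuron to the other, in place
of the coupling. Its two parameters are the heights at which a line meets two
opposite sides of the unit square. This gives the slopes and the volume
directly, with no closed form to derive or to compare with the faces of the box.

Several ingredients are known, and we reprove all those we use. The first
derivative is standard \cite{BRO,RSJ}. Lemma~\ref{lem:first} combines
\cite[Lemma~2.9]{Hua} with the binary case of \cite[Lemma~3.3]{RSJ}, and the
identity in Lemma~\ref{lem:second} is an infinitesimal form of the concavity of
conditional entropy (cf.\ \cite[Lemma~3.4]{RSJ}). Step~1 in the proof of
Theorem~\ref{thm:disc} is the binary case of \cite[Thm.~4.1]{RSJ}, with
essentially their argument. Simulating one neuron from the other is garbling in
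the sense of Blackwell \cite{Bla}, which was tied to this problem in \cite{BRO}.
For related sign rules in neuroscience, see \cite{HZS}.

Each printed theorem needs a small correction; these are explained in
Remarks~\ref{rem:sign} and~\ref{rem:swap}. As a by-product,
Appendix~\ref{app} computes a second volume that was left open in \cite{Hua}.
The proofs of the theorems do not use it.

\section{Minimisers of mutual information}

We begin with an instance of the one exceptional case.

\begin{example}\label{ex}
Let $S,X,Z$ be independent fair bits. The choices $Y=X$, $Y=Z$, $Y=1-X$ and
$Y=X\oplus S$ all have the same $P_{S,X}$ and $P_{S,Y}$. The last has
$I(S:X,Y)=\log2$. The other three have $I(S:X,Y)=0$, so minimisers with
positive, zero and negative correlation coexist.
\end{example}

\subsection{The box of correlations}

\textbf{Set up and convention}: $S\in\{1,\dots,n\}$ and $X,Y\in\{0,1\}$, and
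logarithms are natural. Unless stated otherwise we assume \textit{full
support}, as in \cite{Hua}: all $P(s,x)$ and $P(s,y)$ are positive. We call $P$
\textit{uninformative} if both $X\perp S$ and $Y\perp S$. For a joint
distribution $Q$ we write
\[
Q_s=[Q(s,x,y)]_{x,y},\qquad M=\sum_sQ_s=[Q(x,y)]_{x,y},\qquad
I(Q)=I_Q(S:X,Y).
\]

\begin{definition}
The \textbf{correlation domain} $\Delta_P$ is the set of all $Q$ with marginals
$P_{S,X}$ and $P_{S,Y}$. It contains the \textbf{shuffle distribution}
$Q^0(s,x,y)=P(s)P(x|s)P(y|s)$.
\end{definition}

The marginals prescribe the row and column sums of each $Q_s$. Hence $\Delta_P$
is the box
\begin{equation}\label{eq:box}
Q_s=Q^0_s+t_s\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
t_s^{min}\le t_s\le t_s^{Max},
\end{equation}
where $-t_s^{min}$ is the smaller diagonal entry of $Q^0_s$ and $t_s^{Max}$ is
the smaller off-diagonal entry. Its interior consists of the strictly positive
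$Q$. As $I$ is continuous, a minimiser $Q^*$ exists. We write $t^*$ for its
coordinates.

\begin{definition}
The \textbf{noise correlations} and the \textbf{signal correlation} are
\[
\beta_s(Q)=\log\frac{Q_s(0,0)\,Q_s(1,1)}{Q_s(0,1)\,Q_s(1,0)},\qquad
\alpha(Q)=\log\frac{M(0,0)\,M(1,1)}{M(0,1)\,M(1,0)},
\]
with values in $[-\infty,\infty]$.
\end{definition}

No fraction is $0/0$, as that would require a zero row or column. So these
functions are defined and continuous on the closed box. By \eqref{eq:box},
$\beta_s$ has the sign of $t_s$, and it equals $-\infty$ exactly at $t_s^{min}$
and $+\infty$ exactly at $t_s^{Max}$. Differentiating
\begin{equation}\label{eq:I}
I(Q)=H(S)+\sum_{s,x,y}Q_s(x,y)\log Q_s(x,y)-\sum_{x,y}M(x,y)\log M(x,y)
\end{equation}
gives, whatever the other coordinates are,
\begin{equation}\label{eq:grad}
\frac{\partial I}{\partial t_s}=\beta_s-\alpha
\qquad\text{for } t_s^{min}<t_s<t_s^{Max}.
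\end{equation}

\subsection{Sign, boundary and uniqueness}\label{sec:location}

\begin{lemma}\label{lem:first}
At every minimiser, interior or not, $\beta_1=\dots=\beta_n=\alpha$.
\end{lemma}

\begin{proof}
If $\alpha(Q^*)$ is infinite, an entry of $M$ is zero. The same entry of every
$Q^*_s$ is then zero, so $\beta_s=\alpha$. If $\alpha(Q^*)$ is finite, $t_s^*$
is not an endpoint: the derivative \eqref{eq:grad} would be negative near
$t_s^*=t_s^{min}$, or positive near $t_s^*=t_s^{Max}$, so moving $t_s$ inwards
would lower $I$. Thus \eqref{eq:grad} applies at $Q^*$ and vanishes.
\end{proof}

\begin{lemma}\label{lem:second}
Unless $P$ is uninformative, $I$ is strictly convex on every segment in
$\Delta_P$ that meets the interior.
\end{lemma}

\begin{proof}
Such a segment is interior except possibly for its ends. Let $h\ne0$ be its
direction in the coordinates $t$, and put $\bar h=\sum_sh_s$. By \eqref{eq:I},
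the second derivative of $I$ along it is
\[
\sum_{x,y}\Big(\sum_s\frac{h_s^2}{Q_s(x,y)}-\frac{\bar h^2}{M(x,y)}\Big)
=\sum_{s,x,y}\frac{\big(h_s-\bar h\,Q(s|x,y)\big)^2}{Q_s(x,y)}.
\]
If this vanishes, then $\bar h\neq0$, and $Q(s|x,y)=h_s/\bar h$ does not depend
on $(x,y)$. So $S\perp(X,Y)$ under $Q$, and $P$ is uninformative.
\end{proof}

\begin{theorem}[{cf.\ \cite[Thm.~2.10]{Hua}}]\label{thm:location}
Let $X,Y$ be binary and $S$ finite, assume full support, and let $Q^*$ be a
minimiser.
\begin{enumerate}
\item Unless $P$ is uninformative, every $t_s^*$ has the sign ($+$, $-$ or $0$)
of $\alpha(Q^0)$.
\item If $Q^*$ is on the boundary, then $t^*=t^{min}$ or $t^*=t^{Max}$.
Moreover, there are then $x\ne x'$ and $y\ne y'$ with
$P(x|s)P(y|s)\ge P(x'|s)P(y'|s)$ for all $s$.
\item The minimiser fails to be unique exactly when $P$ is uninformative. The
minimisers then form the diagonal from $t^{min}$ to $t^{Max}$, which contains
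$Q^0$ and on which $I=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item By Lemma~\ref{lem:first}, every $t_s^*$ has the sign of $\alpha(Q^*)$. If
this sign is $0$, then $Q^*=Q^0$ and we are done. Otherwise, strict convexity
on the segment from $Q^0$ to $Q^*$, with \eqref{eq:grad} at $Q^0$, gives
\[
0\ \ge\ I(Q^*)-I(Q^0)\ >\ -\alpha(Q^0)\sum_st_s^*,
\]
so the common sign is that of $\alpha(Q^0)$.

\item On the boundary some $\beta_s$ is infinite. By Lemma~\ref{lem:first} all
are $-\infty$ or all are $+\infty$, so $t^*$ is $t^{min}$ or $t^{Max}$. Also
$\alpha$ is infinite, so one cell $(x',y')$ is zero in every $Q_s^*$. By
\eqref{eq:box}, the opposite cell $(x,y)$ satisfies
\[
Q^0_s(x,y)-Q^0_s(x',y')=Q^*_s(x,y)-Q^*_s(x',y')\ge0.
\]

\item By part 2, the segment between two distinct minimisers meets the
interior, so Lemma~\ref{lem:second} forces $P$ to be uninformative. Conversely,
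let $P$ be uninformative. Then $Q_s^0/P(s)$ does not depend on $s$, and neither
does the range of $t_s/P(s)$. Now $I(Q)=0$ if and only if all $Q_s/P(s)$ agree,
that is, all $t_s/P(s)$ agree. This is the diagonal.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}\label{rem:sign}
Part 1 is printed in \cite{Hua} without the exception, but cannot hold in that
form. For uninformative $P$ we have $\alpha(Q^0)=0$, while part 3 gives
minimisers of all three signs, as in Example~\ref{ex}.
\end{remark}

\subsection{The discriminant from crossing lines}\label{sec:disc}

\textbf{Assumptions and conventions}: now $n=2$. We record the conditional
marginals as two points of the open unit square,
\[
P_s=(p_s,q_s)=\big(P(X=1|s),\,P(Y=1|s)\big),\qquad s=1,2.
\]
Up to naming the states, these are the corner coordinates of \cite{Hua}. Let
$A(P_1)$ be the set of points $P_2$ for which $I$ has a minimiser in the
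interior of $\Delta_P$.

\begin{definition}
A line is \textbf{crossing} if it meets two opposite sides of the unit square
at points other than corners.
\end{definition}

\begin{theorem}[{cf.\ \cite[Thm.~2.17]{Hua}}]\label{thm:disc}
Let $S,X,Y$ be binary and assume full support. Whatever $P_S$ is, there is an
interior minimiser if and only if $P_1$ and $P_2$ lie on a common crossing
line. In particular, if $P_1=(p,q)$ with $0<p\le q\le\frac12$, then $A(P_1)$ is
the part of the open square covered by the lines through $P_1$ of slope
\begin{equation}\label{eq:slopes}
\delta\in\Big[-\infty,-\frac{1-q}{p}\Big)\cup
\Big(-\frac{q}{1-p},\frac{1-q}{1-p}\Big)\cup\Big(\frac qp,\infty\Big].
\end{equation}
\end{theorem}

The symmetries of the square reduce any $P_1$ to this position.

\begin{proof}
\textit{Step 1: an interior $Q$ is a minimiser if and only if $S\perp Y|X$ or
$S\perp X|Y$.} Either independence makes $I(Q)$ equal to $I(S:X)$ or $I(S:Y)$,
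and by the chain rule these constants bound $I$ from below on $\Delta_P$.
Conversely, let $Q$ be an interior minimiser and write
$[Q(S=1|x,y)]_{x,y}=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$.
The vanishing of \eqref{eq:grad} for $s=1,2$ reads
\begin{equation}\label{eq:vieta}
ad=bc,\qquad(1-a)(1-d)=(1-b)(1-c).
\end{equation}
The pairs $\{a,d\}$ and $\{b,c\}$ thus have the same product and the same sum,
so they coincide. Hence $Q(S=1|x,y)$ depends only on $x$ or only on $y$.

\textit{Step 2: the line.} The positive $Q$ with marginal $P_{S,X}$ and
$S\perp Y|X$ are exactly the distributions $P(s,x)K(y|x)$, where $K$ is a
channel with $k_x:=K(1|x)\in(0,1)$. Such a $Q$ has marginal $P_{S,Y}$ if and
only if
\begin{equation}\label{eq:line}
q_s=(1-p_s)k_0+p_sk_1,\qquad s=1,2.
\end{equation}
This says that $P_1$ and $P_2$ lie on the line from $(0,k_0)$ to $(1,k_1)$,
which crosses from left to right. Exchanging $X$ and $Y$ gives the lines
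crossing from bottom to top. The first claim follows.

\textit{Step 3: the slopes.} The line of slope $\delta$ through $(p,q)$ has
$k_0=q-p\delta$ and $k_1=q+(1-p)\delta$. The condition $0<k_1<1$ is the middle
interval of \eqref{eq:slopes}. It implies $|\delta|<1$, and so $0<k_0<1$ as
well. Likewise, with $\varepsilon=1/\delta$, the line meets the bottom and the
top at abscissae $p-q\varepsilon$ and $p+(1-q)\varepsilon$. Both are positive
exactly when $-\frac p{1-q}<\varepsilon<\frac pq$. Then $|\varepsilon|<1$, so
both are also less than $1$. This gives the two outer intervals.
\end{proof}

\begin{corollary}[{cf.\ \cite[Sec.~2.4]{Hua}}]\label{cor:volume}
For $0<p\le q\le\frac12$, the region $A(P_1)$ has area
\[
\frac12+\frac p2\Big(\frac q{1-q}+\frac p{1-p}+\frac{1-q}q-1\Big).
\]
If $P_1,P_2$ are independent and uniform in the square, then there is a unique
minimiser, lying in the interior, with probability $\frac23$.
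\end{corollary}

\begin{proof}
The four limiting lines in \eqref{eq:slopes} run from the corners through $P_1$
to the points $(\frac p{1-q},0)$, $(0,\frac q{1-p})$, $(0,\frac{q-p}{1-p})$ and
$(\frac pq,1)$. So $A(P_1)$ consists of four triangles with apex $P_1$. Their
bases on the right, left, top and bottom sides have lengths
$1,\frac p{1-p},\frac pq,\frac p{1-q}$, and their heights are $1-p,\,p,\,1-q,\,q$.
Adding gives the area.

For fixed $p_1,p_2$, the map $(k_0,k_1)\mapsto(q_1,q_2)$ in \eqref{eq:line} is
linear with determinant $p_2-p_1$, and it sends the unit square into itself. A
crossing from left to right therefore has probability
\[
\int_0^1\!\!\int_0^1|p_2-p_1|\,dp_1\,dp_2=\frac13,
\]
and so does a crossing from bottom to top. Outside the null set $P_1=P_2$,
these two events are disjoint and the minimiser is unique by
Theorem~\ref{thm:location}.
\end{proof}

\begin{remark}\label{rem:swap}
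In the statement of \cite[Thm.~2.17]{Hua}, the endpoints $\frac qp$ and
$\frac{1-q}{1-p}$ are interchanged. This is a misprint, since the calculation
in \cite[App.~C.2]{Hua} and the area formula there agree with
\eqref{eq:slopes}. For $P_1=(\frac14,\frac12)$, the printed intervals would
admit the line of slope $1$, which joins the left side to the top.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:disc} also covers $P_2$ on the boundary of the
square, with $P_1$ inside. Then $Q_2$ has a zero row or column and cannot move,
so the relative interior of $\Delta_P$ is given by $Q_1>0$. The second equation
in \eqref{eq:vieta} becomes $0=0$, and the rest is unchanged with ``positive''
read as $Q_1>0$.
\end{remark}

\section{Open questions and discussion}

\noindent\textbf{More stimuli}

For any $n$, there is an interior minimiser whenever $P_1,\dots,P_n$ lie on one
crossing line, because that direction of the proof did not use $n=2$. The
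converse fails. Four equally likely points
$(\frac12\pm\frac14,\frac12\pm\frac14)$ have $\alpha(Q^0)=0$, so $Q^*=Q^0$ by
Theorem~\ref{thm:location}. Is there a planar description of the discriminant
for $n\ge3$, with the points weighted by $P_S$?

\vspace{0.5cm}
\noindent\textbf{Larger sources}

Lemma~\ref{lem:second} uses that all the tables $Q_s$ move along one common
direction. For larger state spaces of $X$ and $Y$, the minimiser can be
non-unique in other ways \cite[Sec.~3]{RSJ}. What remains of the sign rule in
that setting?

\appendix
\section{Calculation for the uniform measure on the simplex}\label{app}

One may also draw the whole joint distribution uniformly. For this measure,
\cite[Sec.~4.3]{RSJ} found interior minima in $77.6\%$ of $10\,000$ samples,
and the exact value was left open in \cite[Sec.~2.4]{Hua}.

\begin{proposition}
If the joint distribution of three bits $S,X,Y$ is uniform on the
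$7$-simplex, the minimiser is interior with probability
$\frac{178}{15}-16\log2=0.7763\ldots$
\end{proposition}

\begin{proof}
The two conditional tables are independent and uniform on the $3$-simplex.
Given marginals $(p,q)$, the remaining entry ranges over an interval of length
$\min(p,q,1-p,1-q)$. After rescaling the square to $[-1,1]^2$, the points
$P_1,P_2$ are therefore independent with density
$\frac34(1-\max(|x|,|y|))$.

The lines crossing from left to right are $y=c+mx$ with $|c|+|m|<1$, and
$(c,m)\mapsto(y_1,y_2)$ has Jacobian $|x_1-x_2|$. Put
\[
E(f,g)=\int_{-1}^1\!\int_{-1}^1|x-x'|f(x)g(x')\,dx\,dx',\qquad
g(x)=1-\max(|x|,|c+mx|).
\]
With two kinds of crossing and four choices of signs for $(c,m)$, the
probability is
\[
\Pi=8\cdot\frac9{16}\iint_{c,m>0,\ c+m<1}E(g,g)\,dc\,dm.
\]
Set $u=\frac c{1-m}$ and $v=\frac c{1+m}$. Then $0<v<u<1$,
$c=\frac{2uv}{u+v}$ and $dc\,dm=\frac{4uv}{(u+v)^3}\,du\,dv$. We have $g=T-k$,
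where $T(x)=1-|x|$ and $k$ is the tent function on $[-v,u]$ with apex $(0,c)$.
Since $\int|x-z|T(x)\,dx=\frac13+z^2-\frac13|z|^3$ for $|z|\le1$, integrating
polynomials gives $E(T,T)=\frac7{15}$ and
\begin{align*}
E(T,k)&=c\Big(\frac{u+v}6+\frac{u^3+v^3}{12}-\frac{u^4+v^4}{60}\Big),\\
E(k,k)&=c^2\Big(\frac{u^3+v^3}{15}+\frac{uv(u+v)}6\Big).
\end{align*}
Hence
\[
E(g,g)=\frac7{15}-\frac{2uv}3-\frac{uv(u^2-uv+v^2)}3+\frac{uv(u+v)^3}{15}.
\]
Substituting $v=ru$ and integrating over $u\in(0,1)$, we obtain
\begin{align*}
\Pi&=18\int_0^1\frac r{(1+r)^3}
\Big(\frac7{15}-\frac{2r}9-\frac{r(1-r+r^2)}{15}+\frac{r(1+r)^3}{90}\Big)dr\\
&=18\Big(\frac7{120}-\frac29\Big(\log2-\frac58\Big)
-\frac1{15}\Big(10\log2-\frac{55}8\Big)+\frac1{270}\Big)\\
&=\frac{178}{15}-16\log2.\qedhere
\end{align*}
\end{proof}

\end{document}
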